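# Faster Learning of Decision Trees or DNF Yields Lower Bounds for Stronger Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortnow and Klivans showed that an efficient learner for a circuit class gives a lower bound against that same class. This says nothing about decision trees and DNF formulas, for which lower bounds are already known. We show that better distribution-free learners for these two classes would settle open problems about much stronger non-uniform models.

The Ehrenfeucht–Haussler algorithm PAC learns decision trees from random examples in time $2^{O(\log^2 N)}$, where $N$ is the product of the usual parameters. We prove that saving a factor $(\log\log N)^{13}$ in this exponent yields a language in $\mathsf{BPE}=\mathsf{BPTIME}(2^{O(n)})$ with no straight-line programs of length $O(n\log^3 n)$ on $O(\log^3 n)$ one-bit registers.

A polynomial-time PAC learner for decision trees, or for DNF with membership queries, yields a language in $\mathsf{BPE}$ that needs $n^{1+\Omega(1/d)}$ wires in depth-$d$ threshold circuits with polynomially bounded weights, for every constant $d$. These bounds hold for infinitely many input lengths. A deterministic polynomial-time exact learner for DNF yields a language in $\mathsf{E}$ that needs depth-three circuits of size $2^{\Omega(n)}$.

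## 1 Introduction

The distribution-free learnability of decision trees and of DNF formulas are two of the oldest open problems in Valiant's PAC model [1]. The best known algorithm for size-$s$ decision trees, from 1989, takes time $n^{O(\log s)}$ [2]. The best known algorithm for polynomial-size DNF takes time $2^{\tilde O(n^{1/3})}$ [3].

There are two ways to account for such a lack of progress. The first is to assume that some average-case problem is hard. Under assumptions of this kind, DNF is not learnable in polynomial time [4; 5].

The second, introduced by Fortnow and Klivans [6], needs no assumption: one shows that a learning algorithm would prove a circuit lower bound that is out of reach. Their connection has been strengthened for deterministic learners [7; 8], randomized learners [9; 10; 11] and quantum learners [12]; see [13] for a survey. For example, Oliveira and Santhanam [10] show that learning all polynomial-size circuits from a projection-closed class in time $2^n/n^{\omega(1)}$ puts a language of $\mathsf{BPE}$ outside that class.

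These theorems give a lower bound against the class being learned. They cannot explain the difficulty of learning decision trees or DNF, since parity already requires exponential size in both models.

### 1.1 Lower Bounds Beyond the Class Being Learned

We extend the Fortnow–Klivans approach to these two problems. A *base learner* is a randomized, distribution-free PAC algorithm of one of two kinds:

- it learns decision trees from random examples; or
- it learns DNF formulas from random examples and membership queries.

Its hypothesis may be any circuit. We write $N=ns/(\epsilon\delta)$, where $n$ is the number of variables, $s$ bounds the size of the target, and $\epsilon,\delta$ are the error and failure probability. Membership queries are excluded for trees because with them the problem is solved [14].

Our first theorem applies to a very small improvement on the $2^{O(\log^2 N)}$ bound of Ehrenfeucht and Haussler [2].

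**Theorem 1.** *If some base learner runs in time $2^{O(\log^2 N/(\log\log N)^{13})}$, then some language in $\mathsf{BPE}$ has no straight-line programs of length $O(n\log^3 n)$ on $O(\log^3 n)$ one-bit registers. If some base learner runs in time $2^{O(\log^a N)}$ with $1\le a<2$, the same holds for length $O(n^{1+\eta})$ and $O(n^\eta)$ registers, for some $\eta>0$.*

These conclusions are non-uniform time-space tradeoffs. With this many registers, the strongest length bound we know of is $\Omega(n\log^2 n)$, due to Babai, Nisan and Szegedy [15], even when the hard language may come from $\mathsf{BPE}$.

The motivating example in [6] was neural networks of depth two. A polynomial-time base learner gives lower bounds for networks of every constant depth.

**Theorem 2.** *If some base learner runs in polynomial time, then there is a language in $\mathsf{BPE}$ that, for every $d$ and every $k<\sqrt{1+1/d}$, has no depth-$d$ threshold circuits with $O(n^k)$ wires and polynomially bounded integer weights. Arbitrary symmetric gates may be allowed as well.*

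The exponent is about $1+1/(2d)$. The wire bounds known to us have exponent $1+2^{-\Theta(d)}$, even for majority gates (see [16], and [17] for recent work). The hypothesis of Theorem 2 also follows from a polynomial-time distribution-free learner for intersections of halfspaces or for depth-two majority circuits, since these classes express DNF formulas or their negations.

For DNF we obtain a further consequence.

**Theorem 3.** *Suppose DNF is PAC learnable with membership queries in time $2^{O(\log^a N)}$ with $1\le a<2$. Then for some $\eta>0$ at least one of the following holds:*

1. *Some language in $\mathsf{E}$ has no depth-three circuits of size $2^{O(n^{1/2+\eta})}$.*
2. *Some language in $\mathsf{BPE}$ has no unrestricted circuits of size $O(n^{1+\eta})$.*

To our knowledge both statements are open. The depth-three bound for $\mathsf{P}$ has only recently reached $2^{\omega(\sqrt n)}$ [18], and the bound for unrestricted circuits is $3.1n-o(n)$ [19].

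Deterministic learners give more, by a simpler argument.

**Theorem 4.** *If DNF is exactly learnable in deterministic polynomial time from membership and equivalence queries, then some language in $\mathsf{E}$ needs depth-three circuits of size $2^{\Omega(n)}$. Under this hypothesis, or if decision trees are exactly learnable in deterministic polynomial time from equivalence queries alone, some language in $\mathsf{E}$ has no circuits of linear size and logarithmic depth.*

Finally, learners for somewhat richer classes give lower bounds against unrestricted circuits outright.

**Theorem 5.** *Consider randomized polynomial-time learning under the uniform distribution with membership queries. If Boolean formulas are learnable, then for every constant $C$ some language in $\mathsf{BPE}$ has no circuits of size $Cn$. If branching programs are learnable, then for every $k<\sqrt2$ some language in $\mathsf{BPE}$ has no circuits of size $O(n^k)$.*

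Like the results of [6], these theorems are implications. We prove no unconditional lower bound, and their hypotheses may well be false.

### 1.2 Our Approach.

We run the base learner on far more variables than the circuit has: one variable for each small circuit on the original inputs. Many computations can be cut into small pieces that pass few bits to one another. Such a computation is a shallow decision tree over the new variables.

For a program of length $\ell$ with few registers, the tree has depth about $\sqrt\ell$ and there are about $2^{\sqrt\ell}$ variables. The Ehrenfeucht–Haussler algorithm then takes time about $2^{\ell}$, the cost of trying every program. A slightly better algorithm therefore beats exhaustive search.

For deterministic learners we then diagonalize, as Klivans, Kothari and Oliveira do [8]. For randomized learners we use a self-reducible language $L\in\mathsf{E}$. Either $L$ is already hard for the model, or we can learn $L$ and thereby speed up a search for a hard truth table. The speedup is modest, so the reduction to $L$ must preserve input lengths closely.

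Most of the ingredients have precedents:

- The change of variables is a prediction-preserving reduction in the sense of Pitt and Warmuth [20].
- Making ill-formed membership queries useless is an idea of Angluin and Kharitonov [21]. They need signatures; we do not, because we can answer the well-formed queries.
- Cutting a computation at a few intermediate values goes back to Nepomnjaščiĭ [22] and Valiant [23].
- The language $L$ follows Impagliazzo and Wigderson [24] and Trevisan and Vadhan [25]. The closest work is that of Chen, Rothblum, Tell and Yogev [11], who use such a language with polylogarithmic overhead to derive lower bounds for $\mathsf{BPE}$ from fast algorithms. We include a construction with constant overhead.

Our contribution is to combine these so that the lower bound holds against a stronger class than the one learned, and to show that the threshold lies at the known algorithm.

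### 1.3 Outline.

Section 2 fixes the models and states the results we cite. Section 3 shows how a base learner learns stronger classes. Section 4 treats deterministic learners and Section 5 treats randomized ones. Section 6 proves Theorem 5.

## 2 Preliminaries

Logarithms are base two, and $\mathsf{E}=\mathsf{DTIME}(2^{O(n)})\subseteq\mathsf{BPE}$. The size of a decision tree is its number of leaves, and the size of a DNF is its number of terms.

A PAC learner is given $n$, a size bound $s$, parameters $\epsilon,\delta$, and labeled examples from an unknown distribution $D$. With probability $1-\delta$ it must output a circuit with error at most $\epsilon$ under $D$. A membership query asks for the label of a chosen point.

A base learner has *exponent* $\tau$ if it runs in time $2^{O(\tau(\log N))}$. We use only $\tau(x)=x^a$ with $a\ge1$, and $\tau(x)=x^2/\log^c x$. For large $x$ these functions are increasing and satisfy $\tau(x)\ge x$ and $\tau(2x)=O(\tau(x))$.

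In Angluin's exact model [26], an equivalence query submits a circuit. The answer is either "yes" or a point where the circuit differs from the target. The learner must obtain a "yes" within its time bound, whichever counterexamples it receives.

### 2.1 Models of computation

A *circuit*, without qualification, has gates of fan-in two that compute arbitrary binary operations. Its size is the number of gates. Fixing inputs to constants does not increase size.

A *straight-line program* of length $\ell$ on $w$ registers has $w$ one-bit registers, initially zero, and read access to the input. Each of its $\ell$ instructions applies a binary operation to two registers or input bits and stores the result in a register. The output is the final value of the first register. Such a program is a circuit of size at most $\ell$.

A *threshold circuit* has gates of unbounded fan-in. Each gate is either a symmetric function of its inputs or a linear threshold function with integer weights of magnitude $n^{O(1)}$.

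A *depth-three circuit* is an OR-AND-OR or AND-OR-AND circuit over literals. Its size is the number of gates.

A language *has no* circuits of a given kind if no family of that kind computes it on all sufficiently large lengths.

### 2.2 Simulation theorems

**Fact 1** (Valiant [23]). *From a circuit of size $O(n)$ and depth $O(\log n)$ one can delete $O(n/\log\log n)$ wires so that every remaining path has length at most $\frac12\log n$.*

**Fact 2** (Paterson and Valiant [27]). *A circuit of size $s$ has an equivalent circuit of depth $O(s/\log s)$, and hence a Boolean formula of size $2^{O(s/\log s)}$.*

**Fact 3** (Williams [28]). *A circuit of size $s\ge n$ on $n$ inputs has an equivalent branching program of size $2^{\sqrt s\,(\log s)^{O(1)}}$.*

### 2.3 Self-correction of polynomials

**Fact 4** ([29; 30]). *Let $P$ be a polynomial of total degree less than $\Delta$ over a finite field with more than $\Delta$ elements. Suppose $H$ agrees with $P$ on all but a $1/(10\Delta)$ fraction of points. Then for every point $z$, one can compute $P(z)$ with probability at least $9/10$ from $\Delta$ evaluations of $H$.*

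The procedure evaluates $H$ at $\Delta$ points of a random line through $z$ and interpolates. Taking the most frequent answer in $O(j)$ trials reduces the failure probability to $2^{-j}$.

## 3 Learning Stronger Classes with a Base Learner

A *feature map* $\Phi:\{0,1\}^n\to\{0,1\}^K$ lists the values of all inputs and gates of a circuit. Its first $n$ coordinates are $x_1,\dots,x_n$, and each later coordinate is a binary operation on two earlier ones. We use two feature maps, both constructible in time $\mathrm{poly}(K)$.

- $\Phi^{\mathrm{circ}}_r$ places all circuits with $r$ gates side by side. There are at most $(16(n+r)^2)^r$ of them, so $\log K=O(r\log(n+r))$.
- $\Phi^{\mathrm{cl}}_W$ lists all clauses with at most $W$ literals, each computed from a shorter clause and a variable. Here $K\le n+\sum_{j\le W}\binom nj2^j$.

For a feature map $\Phi$, let $\mathrm{Bad}(y)$ say that some gate coordinate of $y$ is inconsistent with the two coordinates feeding it. This is a DNF with at most $4K$ terms. It vanishes exactly when $y=\Phi(y_1,\dots,y_n)$.

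**Lemma 1.** *Suppose there is a base learner with exponent $\tau$, and let $\Phi$ be a given feature map. Then functions $f=T\circ\Phi$, where $T$ is a decision tree of size at most $s$, can be learned under the uniform distribution with membership queries in time $2^{O(\tau(\log(Ks/\epsilon\delta)))}$. If the base learner learns DNF, then $T$ may be a DNF of size at most $s$.*

Proof: Let $D$ be the distribution of $\Phi(x)$ for uniform $x$. One query to $f$ produces an example $(\Phi(x),f(x))$ from $D$, labeled by $T$. A learner for decision trees needs nothing else.

For a DNF learner, write $T$ as a DNF with at most $s$ terms and take the target to be $T\vee\mathrm{Bad}$. This target has at most $s+4K$ terms and agrees with $T$ on the support of $D$. To answer a membership query $y$, let $x$ be its first $n$ bits. Answer $f(x)$ if $y=\Phi(x)$, and answer 1 otherwise.

In both cases, if the learner's output $h$ has error at most $\epsilon$ under $D$, then $h\circ\Phi$ has error at most $\epsilon$ under the uniform distribution. Each simulated step costs $\mathrm{poly}(K)$, which the time bound absorbs. $\square$

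Call $f$ *$r$-decomposable* if it is computed by a decision tree of depth at most $r$ in which each node asks for the value on $x$ of a circuit with at most $r$ gates. Fixing inputs preserves this property. Lemma 1, with $\Phi^{\mathrm{circ}}_r$ and $s=2^r$, gives the following.

**Corollary 1.** *Given a base learner with exponent $\tau$, and $r,1/\epsilon,1/\delta\le n^{O(1)}$, the $r$-decomposable functions on $n$ variables can be learned under the uniform distribution with membership queries in time $2^{O(\tau(r\log n))}$.*

We now fit the three models of the introduction into this framework.

**Lemma 2.** *A straight-line program of length $\ell$ on $w\le\ell$ registers computes an $O(\sqrt{\ell w})$-decomposable function.*

Proof: Cut the program into segments of at most $b=\lceil\sqrt{\ell w}\rceil$ instructions. Suppose the tree knows the contents of the registers at the start of a segment. With those constants substituted, each register at the end of the segment is computed from $x$ by at most $b$ gates. The tree asks these $w$ questions and moves to the next segment. Its depth is $w\lceil\ell/b\rceil\le2\sqrt{\ell w}$. $\square$

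**Lemma 3.** *Fix $d$. A depth-$d$ threshold circuit with at most $m$ wires, where $n\le m\le n^{O(1)}$, has an equivalent circuit of size $O(m\log n)$. The function it computes is $O(m^{d/(d+1)}\log n)$-decomposable.*

Proof: Every weighted sum in the circuit has $O(\log n)$ bits. So a gate of fan-in $j$, or any bit of a weighted sum of $j$ of its inputs, has a circuit of size $O(j\log n)$. For a symmetric gate, add the inputs and look up the result. This proves the first claim.

Let $t=\lceil m^{1/(d+1)}\rceil\ge2$. Call a gate *heavy* if it is the output gate or has fan-in greater than $t$, and *light* otherwise. Divide the inputs of each heavy gate into as few groups of size at most $t$ as possible. There are at most $2m/t+1$ groups in all.

The tree determines the heavy gates in topological order. Consider an input to the next heavy gate, and trace it back through light gates until reaching variables or heavy gates. The values of those heavy gates are already known. At most $1+t+\dots+t^{d-2}$ light gates are met, so this input is computed from $x$ by a circuit of size $O(t^{d-1}\log n)$.

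Each bit of the weighted sum over a group therefore has a circuit of size $O(t^d\log n)$. The tree asks for all of these bits for every group of the gate, which determines the gate's value. The total number of questions is $O((m/t)\log n)$. Both $t^d$ and $m/t$ are $O(m^{d/(d+1)})$. $\square$

For depth-three circuits we must limit the width of the clauses. We use the XOR substitution familiar from proof complexity (see [31]). For $f$ on $n$ bits, define
$$f^\oplus(b,z,z')=b\oplus f(z_1\oplus z'_1,\dots,z_n\oplus z'_n).$$
For a language $A$ this defines $A^\oplus$ on odd lengths, and on even lengths we ignore the last bit. If $A\in\mathsf{E}$ then $A^\oplus\in\mathsf{E}$.

**Lemma 4.** *If $f^\oplus$ has a depth-three circuit of size $s\ge2$, then $f=T\circ\Phi^{\mathrm{cl}}_W$ for a DNF $T$ of size at most $s$ and $W=\lfloor3\log s\rfloor$.*

Proof: If the top gate is an OR, set $b=0$. Otherwise set $b=1$ and negate the circuit. Either way we get an OR-AND-OR circuit for $f(z\oplus z')$.

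Independently for each $j$, choose one of $z_j,z'_j$ at random and give it a random value. A clause that mentions the $j$th pair is satisfied by this step with probability at least $1/4$. So a clause mentioning more than $3\log s$ pairs remains unsatisfied with probability less than $(3/4)^{3\log s}<1/s$. By the union bound, some restriction satisfies all such clauses.

Under that restriction, replace the free variable of pair $j$ by $x_j$ or $\neg x_j$, so that $z_j\oplus z'_j=x_j$. The circuit now computes $f(x)$. It is an OR of at most $s$ ANDs of clauses, and each clause that is not identically true has at most $W$ literals. $\square$

## 4 Lower Bounds from Deterministic Learners

We apply the diagonalization of [8] through a feature map. The following theorem contains Theorem 4.

**Theorem 6.** *Let $A$ be a deterministic polynomial-time exact learner, either for DNF with membership and equivalence queries or for decision trees with equivalence queries alone. Then some language in $\mathsf{E}$ has no circuits of size $O(n)$ and depth $O(\log n)$. In the DNF case, some language in $\mathsf{E}$ needs depth-three circuits of size $2^{\Omega(n)}$ for all large $n$.*

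Proof: Let $\alpha>0$ be a small rational constant, and put $W=\lfloor\alpha n\rfloor$ and $s=2^W$. Let $\Phi$ be either $\Phi^{\mathrm{cl}}_W$ or $\Phi^{\mathrm{circ}}_r$ with $r=\lceil n^{2/3}\rceil$. In both cases $\log K\le(H_2(\alpha)+\alpha+o(1))n$, where $H_2$ is the binary entropy function. Choose $\alpha$ so that, for large $n$, the time bound $t$ of $A$ on $K$ variables and size $s+4K$ is less than $2^n$.

We define $f:\{0,1\}^n\to\{0,1\}$ by running $A$ for $t$ steps. Initially no value of $f$ is assigned.

1. On a membership query outside the image of $\Phi$, answer 1.
2. On a membership query $\Phi(x)$, assign $f(x)=0$ if $f(x)$ is unassigned, and answer $f(x)$.
3. On an equivalence query $h$, take the first unassigned $x$, assign $f(x)=1-h(\Phi(x))$, and return the counterexample $\Phi(x)$.

An unassigned point always exists because $t<2^n$. At the end, set all remaining values to zero. The whole truth table is computed in time $2^{O(n)}$, so these functions form a language in $\mathsf{E}$.

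Suppose $f=T\circ\Phi$, where $T$ has size at most $s$ and belongs to the class that $A$ learns. Then every answer was legal for the target $T\vee\mathrm{Bad}$ in the DNF case, or for the target $T$ in the tree case. Yet $A$ received no "yes" within its time bound. Hence no such $T$ exists.

Take $\Phi=\Phi^{\mathrm{circ}}_r$, and suppose $f$ has circuits of linear size and logarithmic depth. Delete wires as in Fact 1. Ask for the values of the deleted wires in topological order, and then for the output. Given the earlier answers, each question is a circuit of size $O(\sqrt n)$. For large $n$ this is a decision tree over $\Phi$ of depth $O(n/\log\log n)\le W$, and so also a DNF of size at most $s$. This is a contradiction.

In the DNF case, take $\Phi=\Phi^{\mathrm{cl}}_W$. By Lemma 4, $f^\oplus$ has no depth-three circuit of size at most $2^{W/3}$. $\square$

## 5 Lower Bounds from Randomized Learners

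With a randomized learner, the function built in Section 4 depends on the coin tosses and does not define a language. Instead we use the learner to speed up a fixed deterministic search.

**Lemma 5.** *There are a language $L\in\mathsf{E}$, a constant $c_0$, and for every large $S$ a collection of Boolean functions, called the slices of level $S$, with the following properties.*

1. *Each slice of level $S$ has $\Theta(S)$ variables. It is obtained from $L$ on an input length $\Theta(S)$ by fixing some bits.*
2. *Suppose a randomized algorithm, given any large $S$, learns every slice of level $S$ under the uniform distribution with membership queries, with $\epsilon=\delta=S^{-c_0}$, in time $T(S)$. Let $S(n)$ be computable in time $n^{O(1)}$, with $n\le S(n)\le n^{O(1)}$ and $T(S(n))=2^{O(n)}$. Then some language in $\mathsf{BPE}$ needs more than $\lfloor S(n)/\log S(n)\rfloor$ gates for all large $n$.*

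Proof: We describe the search, encode it by polynomials, and then learn the polynomials in order.

*The search.* Put $\sigma=\lfloor S/\log S\rfloor$ and $p=\lceil\log S\rceil+2$. For large $S$, circuits with $\sigma$ gates compute at most $(16(\sigma+p)^2)^\sigma\le2^{3S}$ functions on $p$ bits, out of at least $2^{4S}$. Let $g_S$ be the lexicographically first function that they do not compute.

A truth table and a circuit description each take $O(S)$ bits. So a deterministic one-tape machine computes $g_S(x)$ from $(x,1^S)$ in space $O(S)$. We arrange that it has a unique accepting configuration and that halting configurations do not change.

Write a configuration as a string over a constant alphabet, with unused blank cells at both ends. Group the cells into $B=\Theta(S/\log S)$ blocks of $\lceil\log S\rceil$ cells. The blocks come from an alphabet $\Sigma$ of size $h=S^{\Theta(1)}$. One step of the machine is given by a map $\mathrm{Next}:\Sigma^B\to\Sigma^B$ of the form
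$$\mathrm{Next}(u)_j=\rho(u_{j-1},u_j,u_{j+1}).$$
Indices are cyclic, and $\rho$ is computable in time $S^{O(1)}$. The machine halts within $h^B$ steps.

*The polynomials.* We use the arithmetization of Shamir [32], with Shen's degree reduction [33]. Let $\Delta=18Bh$, and let $F$ be the field with $2^\lambda$ elements, where $\lambda$ is least with $2^\lambda>\Delta$. Then $\lambda=\Theta(\log S)$, and $F$ can be constructed by exhaustive search. Identify $\Sigma$ with a subset of $F$. For $\alpha\in\Sigma$, let $e_\alpha$ be the polynomial of degree less than $h$ that is 1 at $\alpha$ and 0 on the rest of $\Sigma$.

Our polynomials have variables $u,v,y\in F^B$. The first is
$$P_0(u,v,y)=\prod_{j=1}^B\ \sum_{\alpha,\beta,\gamma\in\Sigma}e_\alpha(u_{j-1})\,e_\beta(u_j)\,e_\gamma(u_{j+1})\,e_{\rho(\alpha,\beta,\gamma)}(v_j).$$
It can be evaluated in time $S^{O(1)}$.

Say that $P$ *represents $t$ steps* if it does not depend on $y$, has degree less than $3h$ in each variable, and for $u,v\in\Sigma^B$ is the indicator of $v=\mathrm{Next}^t(u)$. Thus $P_0$ represents one step. A *round* consists of the following $3B+1$ operations.

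1. Replace $P(u,v,y)$ by $P(u,y,0)\,P(y,v,0)$.
2. For $j=1,\dots,B$, replace $P$ by $\sum_{\alpha\in\Sigma}P|_{y_j=\alpha}$.
3. For each of the $2B$ variables $\xi$ in $u$ and $v$, replace $P$ by $\sum_{\alpha\in\Sigma}e_\alpha(\xi)\,P|_{\xi=\alpha}$.

A round turns a polynomial representing $t$ steps into one representing $2t$ steps. Indeed, for $u,v\in\Sigma^B$, only $y=\mathrm{Next}^t(u)$ can contribute to the sum formed in step 2. Step 3 preserves the values on $\Sigma^B\times\Sigma^B$ and lowers every individual degree below $h$.

Perform $\lceil B\log h\rceil$ rounds, and let $P_0,P_1,\dots,P_J$ be the polynomials obtained, one for each operation. Then $J=O(S^2)$, and:

- every $P_i$ has individual degrees below $6h$, and so total degree below $\Delta$;
- for $i\ge1$, a value of $P_i$ is computable in time $S^{O(1)}$ from at most $h$ values of $P_{i-1}$;
- $g_S(x)=P_J(u,v,0)$, where $u$ is the initial configuration on $(x,1^S)$ and $v$ is the accepting configuration.

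*The language.* A point $z\in F^{3B}$ is a string of $3B\lambda=\Theta(S)$ bits. For $1\le i\le J$ and $1\le j\le\lambda$, the slice $f_{S,i,j}(z)$ is the $j$th bit of $P_i(z)$.

Let $L$ contain the strings made of a self-delimiting $O(\log S)$-bit encoding of $(S,i,j)$, followed by a point $z$ with $f_{S,i,j}(z)=1$. Tabulating $P_0,\dots,P_J$ in order takes time $S^{O(1)}2^{O(B\lambda)}=2^{O(S)}$. So $L\in\mathsf{E}$, and property 1 holds.

*The speedup.* Choose $c_0$ so that $S^{c_0}\ge10\lambda\max(\Delta,J)$. On an input of length $n$, let $S=S(n)$, let $x$ be the first $p$ bits of the input, and run the following algorithm.

For $i=1$ to $J$:

1. Learn the $\lambda$ slices $f_{S,i,j}$, and combine the hypotheses into a circuit $H_i:F^{3B}\to F$.
2. Answer the learner's queries from values of $P_{i-1}$. Compute these directly if $i=1$, and otherwise by applying Fact 4 to $H_{i-1}$.

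Finally, compute $g_S(x)$ by applying Fact 4 to $H_J$.

The algorithm requests at most $J\lambda hT(S)+1=2^{O(n)}$ self-corrected values. Use $O(n)$ trials for each, so that the failure bounds from Fact 4 sum to at most $1/10$.

As long as nothing has failed, the learner receives correct answers. Each of the $J\lambda$ learning calls then fails with probability at most $1/(10J\lambda)$. If the calls for index $i$ succeed, $H_i$ errs on at most a $\lambda S^{-c_0}\le1/(10\Delta)$ fraction of points, as Fact 4 requires. So the algorithm outputs $g_S(x)$ with probability at least $4/5$.

Each $H_i$ has size at most $\lambda T(S)$ and makes no calls to earlier hypotheses. The running time is therefore $2^{O(n)}$, and a clock enforces this on failing runs. The language computed is in $\mathsf{BPE}$. On length $n$ it has $g_{S(n)}$ as a subfunction, so it needs more than $\sigma$ gates. $\square$

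We can now prove the main results. Theorem 1 follows from the next theorem by taking $b=3$ in part 1, and $k=1+\eta$, $\gamma=\eta$ with $\eta$ small in part 2.

**Theorem 7.** *Suppose there is a base learner with exponent $\tau$.*

1. *If $\tau(x)=x^2/\log^{3b+4}x$ for an integer $b\ge1$, then some language in $\mathsf{BPE}$ has no straight-line programs of length $O(n\log^bn)$ on $O(\log^bn)$ registers.*
2. *If $\tau(x)=x^a$, and $k\ge1$ and $\gamma>0$ satisfy $ak(k+\gamma)<2$, then some language in $\mathsf{BPE}$ has no straight-line programs of length $O(n^k)$ on $O(n^\gamma)$ registers.*

Proof: In each part, if $L$ has no such programs then $L$ is the required language. So suppose it has them.

In part 1, Lemma 2 shows that the slices of level $S$ are $O(\sqrt S\log^bS)$-decomposable. By Corollary 1 they can be learned in time $T(S)$, where
$$\log T(S)=O\big(\tau(\sqrt S\log^{b+1}S)\big)=O\big(S/\log^{b+2}S\big).$$
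Take $S(n)=n\lceil\log n\rceil^{b+2}$, so that $T(S(n))=2^{O(n)}$. Lemma 5 gives a language in $\mathsf{BPE}$ that needs $\Omega(n\log^{b+1}n)$ gates. It has no programs of length $O(n\log^bn)$.

In part 2, the slices are $O(S^{(k+\gamma)/2})$-decomposable. Thus $\log T(S)=O(S^\theta\log^aS)$, where $\theta=a(k+\gamma)/2<1/k$. (Increasing $k$ and $\gamma$ slightly, we may take them rational, so that the learner's parameters are computable. We do the same below without comment.) Choose a rational $k'$ with $k<k'<1/\theta$, and take $S(n)=\lceil n^{k'}\rceil$. Lemma 5 gives a language that needs $\Omega(n^{k'}/\log n)$ gates, and so has no programs of length $O(n^k)$. $\square$

The next theorem restates Theorem 2. Write $\kappa_d=\sqrt{1+1/d}$.

**Theorem 8.** *If some base learner runs in polynomial time, then a single language in $\mathsf{BPE}$ has no depth-$d$ threshold circuits with $O(n^k)$ wires, for any $d$ and any $k<\kappa_d$.*

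Proof: If $L$ has this property, we are done. Otherwise let $d$ be the least depth at which $L$ has threshold circuits with $O(n^k)$ wires for some $k<\kappa_d$. We may take $k\ge1$.

Put $\theta=kd/(d+1)=k/\kappa_d^2$, so that $\theta<1/\kappa_d$. By Lemma 3 and Corollary 1, the slices can be learned in time $2^{O(S^\theta\log^2S)}$. Choose a rational $k'$ with $\kappa_d<k'<1/\theta$. Lemma 5, with $S(n)=\lceil n^{k'}\rceil$, gives $L'\in\mathsf{BPE}$ that needs $\Omega(n^{k'}/\log n)$ gates.

By the first claim of Lemma 3, $L'$ has no constant-depth threshold circuits with $O(n^{\kappa_d})$ wires. Since $\kappa_d$ decreases with $d$, the language $L'$ satisfies the required bound at all depths $d'\ge d$. By the choice of $d$, the language $L$ satisfies it at all depths $d'<d$. Fixing an input bit preserves the circuit class, so $\{0x:x\in L\}\cup\{1x:x\in L'\}$ satisfies it at every depth. $\square$

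Theorem 3 is the case $\beta=1/2+\eta$, $k=1+\eta$ of the following, with $\eta$ small.

**Theorem 9.** *Suppose DNF is PAC learnable with membership queries in time $2^{O(\log^aN)}$, where $a\ge1$. Let $\beta>0$ and $k\ge1$ satisfy $a\beta k<1$. Then some language in $\mathsf{E}$ has no depth-three circuits of size $2^{O(n^\beta)}$, or some language in $\mathsf{BPE}$ has no circuits of size $O(n^k)$.*

Proof: Suppose the first alternative fails. Then $L^\oplus$ has depth-three circuits of size $2^{O(n^\beta)}$. By Lemma 4, each slice of level $S$ is a DNF of size $2^{O(S^\beta)}$ over $\Phi^{\mathrm{cl}}_W$, with $W=O(S^\beta)$. Here $\log K=O(S^\beta\log S)$.

Lemma 1 learns the slices in time $2^{O(S^{a\beta}\log^aS)}$. Choose a rational $k'$ with $k<k'<1/(a\beta)$, and apply Lemma 5 with $S(n)=\lceil n^{k'}\rceil$. $\square$

## 6 Lower Bounds Against Unrestricted Circuits

Formulas and branching programs can simulate arbitrary circuits with a saving in the exponent. Because Lemma 5 loses only a constant factor in input length, even a logarithmic saving is enough. The following restates Theorem 5.

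**Theorem 10.** *If Boolean formulas are learnable in randomized polynomial time under the uniform distribution with membership queries, then for every $C$ some language in $\mathsf{BPE}$ has no circuits of size $Cn$. If branching programs are so learnable, then for every $k<\sqrt2$ some language in $\mathsf{BPE}$ has no circuits of size $O(n^k)$.*

Proof: For the first claim, take $C$ to be a positive integer. If $L$ has no circuits of size $Cn$, we are done. Otherwise, by Fact 2, the slices of level $S$ have formulas of size $2^{O(S/\log S)}$ and can be learned in time $T(S)=2^{O(S/\log S)}$. Take $S(n)=2Cn\lceil\log n\rceil$. Then $T(S(n))=2^{O(n)}$ and $S(n)/\log S(n)=(2-o(1))Cn$, so Lemma 5 gives the required language.

For the second claim, we may assume that $k\ge1$ and that $L$ has circuits of size $O(n^k)$. By Fact 3, the slices can be learned in time $2^{S^{k/2}(\log S)^{O(1)}}$. Since $k^2<2$, there is a rational $k'$ with $k<k'<2/k$. Apply Lemma 5 with $S(n)=\lceil n^{k'}\rceil$. $\square$

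**Conclusions and Open Problems.** A learning problem can encode an open lower bound even when its own concept class is well understood. For decision trees, this happens as soon as one saves a fixed power of $\log\log N$ in the exponent of the 1989 algorithm.

We were not able to extend Theorem 4 to randomized learners. Fact 1 saves a factor $\log\log n$ in the exponent, whereas Lemma 5 needs a factor $\log n$ to reach linear-size circuits. Does a polynomial-time PAC learner for DNF imply that some language in $\mathsf{BPE}$ has no circuits of linear size and logarithmic depth? Does it imply a depth-three lower bound of $2^{n^{1/2+\eta}}$ for $\mathsf{BPE}$, without the second alternative of Theorem 3?
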